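\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf A Classification of Stable Learning Rates\\ for Discrete-Time Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all continuous positive functions $f$ for which the parameter estimator with learning rate $f(\Omega_k)$ is stable in every dimension and for every forgetting factor. Here $\Omega_k$ is the exponentially weighted information matrix. Either the estimator has a Lyapunov function $\tilde\theta^\top p(\Omega)\tilde\theta$ with $p$ operator convex, or its error grows exponentially on some noise-free, persistently exciting data. The first case is described by an explicit integral formula. A stable $f$ must be real-analytic, and it is either constant or of exact order $1/t$ at infinity. The only unbounded one is recursive least squares. Eigenvalue clipping, gain floors and fractional powers are therefore unstable. Clipping can diverge even while the information matrix stays arbitrarily well conditioned. We also give a stable rational learning rate within a factor $3/2$ of the clipped one.
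\end{abstract}

\section{Introduction}
The speed of an online parameter estimator is governed by its learning rate. A constant learning rate gives the gradient algorithm, which is slow in weakly excited directions. The inverse of the information matrix gives recursive least squares (RLS) with forgetting, which is fast but has a gain that grows without bound when excitation is lost \cite{GS}. It is natural to look for a compromise by clipping, regularizing or otherwise reshaping the spectrum of that inverse. This paper determines which compromises of this kind are stable.

Many modifications of RLS keep the gain bounded (see, for example, \cite{Landau,Salgado,Parkum,Goel}). The usual analysis takes the inverse gain as the weight in a quadratic Lyapunov function and yields sufficient conditions. A general framework of this type is given in \cite{Lai}. Other algorithms keep a separate information matrix and compute the gain from it, as in the LMS--Newton method \cite{Diniz} and the continuous-time law of \cite{Gaudio}. Our starting point is the work of Cui, Gaudio and Annaswamy \cite{Cui}. They drive the gain toward a multiple of the inverse information matrix and clip its eigenvalues, seeking the speed of RLS together with stability in the absence of excitation. Their stability theorem for this algorithm covers a range of hyperparameters in which the equilibrium gain is nearly constant when forgetting is slow. On the negative side, particular algorithms with time-varying matrix step sizes are known to fail on worst-case data \cite{Rupp,Reddi}. We know of no earlier necessary and sufficient condition for a general function of the information matrix.

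This paper makes two main contributions. The first is a converse Lyapunov theorem (Theorem~\ref{th:conv}). It applies to every coordinate-free rule that computes the gain from the information matrix and the current regressor. If such a rule is stable, then a single scalar function supplies a quadratic Lyapunov function in all dimensions. Otherwise the rule diverges exponentially on an eventually periodic, persistently exciting regressor. The second is an explicit description of all the stable learning rates (Theorem~\ref{th:class}). From these we deduce that a learning rate with a single non-analytic point diverges on arbitrarily well-conditioned data (Theorem~\ref{th:local}). We also show that the clipped algorithm of \cite{Cui} diverges if forgetting is made slow enough while its other hyperparameters are held fixed (Theorem~\ref{th:cui}).

Several ideas are borrowed. Making a problem convex by running many copies of a system, so that a separating hyperplane gives a quadratic certificate, is the mechanism behind the lossless robustness tests of \cite{MT,Shamma}. Our separation step has the form of von Neumann's growth model \cite{vN}. The compression inequality used to prove operator convexity is that of Davis \cite{Davis}, and the kernels that arise are related to those in \cite{BS}.

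Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:laws} defines the adaptive laws. The converse theorem is proved in Section~\ref{sec:conv} and the classification in Section~\ref{sec:class}. Section~\ref{sec:bdd} treats the clipped algorithm and its stable replacement. Section~\ref{sec:ex} gives an example in dimension two, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius. Scalar functions act on symmetric matrices through their eigenvalues. A function is \emph{operator monotone} or \emph{operator convex} if it is monotone or convex for the order $\preceq$ on matrices of every size. It suffices to test real symmetric matrices, since Hermitian matrices embed in those of twice the size. We write $g[s,t]=(g(s)-g(t))/(s-t)$ and $g[t,t]=g'(t)$. A kernel $K$ is \emph{positive} if every matrix $[K(t_i,t_j)]$ is positive semidefinite.

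\begin{definition}
A bounded sequence $\phi_k\in\R^N$ is persistently exciting (PE) if there are $T$ and $\alpha>0$ such that $\sum_{i=k+1}^{k+T}\phi_i\phi_i^\top\succeq\alpha I$ for all $k\ge0$.
\end{definition}

\begin{lemma}[{\cite[Chapter V]{Bhatia}}]\label{lem:low}
\begin{enumerate}
\item[(a)] Let $g$ be $C^1$ on an open interval and let $A=\diag(t_i)$. The derivative of $g(A+sH)$ at $s=0$ has entries $g[t_i,t_j]H_{ij}$. The function $g$ is operator monotone if and only if the kernel $g[s,t]$ is positive.
\item[(b)] An operator monotone function on an open interval is real-analytic.
\item[(c)] A nondecreasing operator convex function $p:(0,\infty)\to(0,\infty)$ has the form
\begin{equation}\label{eq:p}
p(t)=p_0+p_1t+\int_{[0,\infty)}\frac{t^2}{1+ut}\,d\nu(u),
\end{equation}
where $p_0,p_1\ge0$ and $\nu$ is a positive measure with $\int(1+u)^{-1}d\nu<\infty$.
\end{enumerate}
\end{lemma}
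Part (c) is L\"owner's integral formula for the nonnegative function $(p(t)-p(0^+))/t$, which is operator monotone by \cite[Theorem V.2.9]{Bhatia}.

\begin{lemma}\label{lem:cone}
If $\rho(M)>1$ and $\sup_l\|M_l-M\|$ is small enough, then $\|M_l\cdots M_0\|$ grows exponentially in $l$.
\end{lemma}
\begin{proof}
Choose $1<b<a<\rho(M)$ so that no eigenvalue has modulus in $[b,a]$. Split $x=x_u+x_s$ along the corresponding invariant subspaces. Choose norms with $|Mx_u|\ge a|x_u|$ and $|Mx_s|\le b|x_s|$, and set $|x|=\max\{|x_u|,|x_s|\}$. Any matrix within $(a-b)/2$ of $M$ in the induced norm preserves the cone $|x_s|\le|x_u|$ and expands it by at least $(a+b)/2$.
\end{proof}

\section{Problem Formulation}\label{sec:prob}
The data satisfy $y_k=\phi_k^\top\theta_k^*$ for $k\ge1$, where $\theta_k^*\in\R^N$ is unknown. The estimate is $\theta_k$, and its error is $\tilde\theta_k=\theta_k-\theta_k^*$. As in \cite{Cui}, we normalize the regressor and the prediction error:
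\[
\psi_k=\frac{\phi_k}{\sqrt{1+\|\phi_k\|^2}},\qquad
e_k=\frac{\phi_k^\top\theta_k-y_k}{\sqrt{1+\|\phi_k\|^2}}=\psi_k^\top\tilde\theta_k .
\]
Thus $\psi_k$ ranges over the open unit ball. Given $\Omega_0\succ0$ and a forgetting factor $\lambda\in(0,1)$, the estimator is
\begin{equation}\label{eq:alg}
\Omega_k=\lambda\Omega_{k-1}+\psi_k\psi_k^\top,\qquad
\theta_{k+1}=\theta_k-\Gamma_k\psi_ke_k .
\end{equation}
We always have $\Omega_k\preceq\Omega_{\max}I$, where $\Omega_{\max}=\max\{\|\Omega_0\|,1/(1-\lambda)\}$. If the regressor is PE, then also $\Omega_k\succeq\Omega_{PE}I$ for some $\Omega_{PE}>0$ and all $k\ge0$. The unknown parameter is constant until Section~\ref{sec:repl}.

\begin{definition}\label{def:stable}
A law for $\Gamma_k$ is \emph{stable} if $\tilde\theta_k$ is bounded for every $N$, $\lambda$, $\Omega_0$, $\theta_1$ and every PE regressor.
\end{definition}

\begin{definition}\label{def:div}
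Let $J\subseteq(0,\infty)$ be an open interval. A law \emph{diverges exponentially within $J$} if there is a dimension $N$ with the following property. For every $\Omega_0\succ0$ and every $\lambda$ close enough to $1$, there is an eventually periodic PE regressor such that the spectrum of $\Omega_k$ lies in $J$ for all large $k$, and
\[
\limsup_{k\to\infty}\|\tilde\theta_k\|^{1/k}>1
\]
for every $\tilde\theta_1$ outside a proper subspace. We omit $J$ when $J=(0,\infty)$.
\end{definition}

The problem is to find the stable laws. Definition~\ref{def:stable} asks only for boundedness, and only under excitation. We will see that it implies much more.

\section{Adaptive Laws with a Time-Varying Learning Rate}\label{sec:laws}
\subsection{Gain Rules}
We consider laws of the form $\Gamma_k=G(\lambda\Omega_{k-1},\psi_k)$.

\begin{definition}
A \emph{gain rule} assigns an $N\times N$ matrix $G(A,\psi)$ to every $N$, every $A\succ0$ of size $N$ and every $\psi\in\R^N$ with $\|\psi\|<1$, in such a way that:
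\begin{enumerate}
\item[(G1)] $G$ is continuous, and $f(t):=G(t,0)>0$ for scalars $t>0$;
\item[(G2)] $G(UAU^\top,U\psi)=UG(A,\psi)U^\top$ for every orthogonal $U$;
\item[(G3)] $G(A\oplus A',\psi\oplus0)(\psi\oplus0)=G(A,\psi)\psi\oplus0$.
\end{enumerate}
The function $f$ is the \emph{profile} of the rule.
\end{definition}

Condition (G2) says that no coordinates are preferred. Condition (G3) says that decoupled parameters which are not being measured play no part in the update. Applying both with $\psi$ a small eigenvector of $A$ gives $G(A,0)=f(A)$. One sample multiplies the error by
\[
\Phi(A,\psi)=I-G(A,\psi)\psi\psi^\top .
\]

\subsection{The Direct Rule and the Hold Rule}
Let $f:(0,\infty)\to(0,\infty)$ be continuous. The \emph{direct rule} is $G(A,\psi)=f(A+\psi\psi^\top)$, that is,
\[
\Gamma_k=f(\Omega_k).
\]
It gives the normalized gradient algorithm for constant $f$, RLS with forgetting for $f(t)=1/t$, and LMS--Newton for $f(t)=\gamma/t$.

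The \emph{hold rule} absorbs each sample gradually, in the spirit of \cite{KL}. Its matrix $\Phi(A,\psi)$ is the time-one map of
\begin{equation}\label{eq:ode}
x'(s)=-f(A_s)\psi\psi^\top x(s),\qquad A_s=A+s\psi\psi^\top .
\end{equation}
Explicitly, $G(A,\psi)=\int_0^1f(A_s)\exp\big(-\int_0^s\psi^\top f(A_r)\psi\,dr\big)\,ds$. Both rules satisfy (G1)--(G3) and have profile $f$.

\section{Stability Analysis for General Gain Rules}\label{sec:conv}
Fix a gain rule. We first identify a finite obstruction to stability. We then show that a Lyapunov function exists whenever this obstruction is absent.

\subsection{Expanding Loops}
Consider two operations on a positive definite matrix $X$. A \emph{measurement} $\psi$, with $\|\psi\|<1$, replaces $X$ by $X+\psi\psi^\top$ and multiplies the error by $\Phi(X,\psi)$. A \emph{discount} $\sigma\in(0,1)$ replaces $X$ by $\sigma X$ and leaves the error unchanged. A \emph{word} is a finite sequence of operations. Its \emph{transition matrix} is the product of the factors $\Phi$.

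We \emph{subdivide} a measurement $\psi$ by replacing it with $n$ copies of $\psi/\sqrt n$. This does not change the final matrix. By (G1), the factors are $I-n^{-1}(f(A_{i/n})+o(1))\psi\psi^\top$, uniformly in $i$. As $n\to\infty$, their product tends to the time-one map of \eqref{eq:ode}, which is invertible.

An \emph{expanding loop in $J$} is a word that takes some $A$ to $RAR^\top$, with $R$ orthogonal, whose transition matrix $\Psi$ satisfies $\rho(R^\top\Psi)>1$. All the matrices that it visits must have spectrum in $J$.

\begin{lemma}\label{lem:real}
A rule with an expanding loop in $J$ diverges exponentially within $J$, in the dimension of the loop.
\end{lemma}
\begin{proof}
The loop contains a nonzero measurement and restores the trace, so it also contains a discount. Given $\Omega_0$, choose a preliminary word that takes $\Omega_0$ to $A$. To do so, discount until the matrix is below $A$, and write the difference as a sum of small rank-one matrices. After subdivision, this word has an invertible transition matrix.

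We implement words in \eqref{eq:alg} as follows. A measurement is one sample. A discount $\sigma$ is a run of $\lceil\log\sigma/\log\lambda\rceil$ samples with $\phi_k=0$. As $\lambda\to1$, the effect of the implementation tends to that of the word.

Choose an orthogonal matrix $\bar R$ of finite order near $R$, by making the rotation angles of $R$ rational multiples of $\pi$. Run the preliminary word. Then repeat the loop forever, multiplying its vectors by $\bar R^l$ in repetition $l=0,1,\dots$. The resulting regressor is eventually periodic.

Let $\bar R^lX_l\bar R^{-l}$ and $\bar R^lx_l$ be the information matrix and the error at the start of repetition $l$. Then
\[
X_{l+1}=\bar R^\top(\Lambda X_l+S)\bar R,\qquad x_{l+1}=M_lx_l,
\]
where $\Lambda$ and $S$ do not depend on $l$. The scalar $\Lambda$ is at most the product of the discounts, so the first recursion is a contraction, uniformly in $\lambda$. As $(\lambda,\bar R)\to(1,R)$, both $X_0$ and the image of $A$ under this contraction tend to $A$. Hence $\sup_l\|X_l-A\|\to0$. By (G1) and (G2), also $\sup_l\|M_l-R^\top\Psi\|\to0$.

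Fix $\bar R$ close enough to $R$. For all $\lambda$ close enough to $1$, Lemma~\ref{lem:cone} applies, the preliminary transition matrix is invertible, and the spectrum of $\Omega_k$ eventually stays in a compact subset of $J$. The initial errors with $\limsup\|\tilde\theta_k\|^{1/k}\le1$ form a subspace, which is therefore proper. Finally, the regressors in one period span $\R^N$, since otherwise the least eigenvalue of $\Omega_k$ would tend to zero. So the regressor is PE.
\end{proof}

\subsection{Existence of a Lyapunov Function}
A \emph{certificate on $J$} is a locally Lipschitz, nondecreasing function $p:J\to(0,\infty)$ such that
\begin{equation}\label{eq:cert}
\Phi(A,\psi)^\top p(A+\psi\psi^\top)\Phi(A,\psi)\preceq p(A)
\end{equation}
in every dimension, whenever $\|\psi\|<1$ and both $A$ and $A+\psi\psi^\top$ have spectrum in $J$.

\begin{lemma}\label{lem:alt}
Every gain rule has an expanding loop in $J$ or a certificate on $J$.
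\end{lemma}
\begin{proof}
Let $\beta>1$. A \emph{grid} $\mathcal T$ is a nonempty finite set of consecutive integer powers of $\beta$ with $\mathcal T\cup\beta\mathcal T\subset J$. A \emph{round} starts from a matrix $A$ of any size, applies finitely many measurements (possibly none), and ends with the discount $1/\beta$. Both $A$ and the final matrix $A'$ must have spectrum in $\mathcal T$. The intermediate matrices lie between $A$ and $\beta A'$, so their spectra lie in $J$.

Let $E_t(X)$ be the orthogonal projection onto $\ker(X-tI)$. For a round with transition matrix $\Psi$ and a vector $x$, define $a,b\in\R^{\mathcal T}$ by
\[
a_t=\|E_t(A)x\|^2,\qquad b_t=\|E_t(A')\Psi x\|^2 .
\]
Let $\mathcal C$ be the set of all the vectors $b-a$. Two rounds can be run in orthogonal subspaces, sharing the final discount. By (G2) and (G3), the resulting transition matrix is the direct sum of the two. So $\mathcal C$ is closed under addition. Since $x$ can be scaled, $\mathcal C$ is a convex cone.

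\emph{Case 1: for some grid, $\mathcal C$ contains a vector with all entries positive.}
Take a round and a vector $x\ne0$ with $b_t\ge r^2a_t$ for all $t$, where $r>1$.

We first arrange that $A$ and $A'$ have the same spectrum, counted with multiplicity. Pair their eigenvalues arbitrarily, and consider a pair $(s,t)$ with $s$ from $A$ and $t$ from $A'$. If $t\le s$, adjoin a scalar round from $t$ to $s$. If $t>s$, adjoin the scalar rounds without measurements $t\to t/\beta$, $t/\beta\to t/\beta^2$, \dots, $\beta s\to s$. Extend $x$ by zeros, which leaves $a$ and $b$ unchanged. Let $N$ be the resulting dimension. There is now an orthogonal $W$ with $WA'W^\top=A$.

Put $F=W\Psi$. Then $\|E_t(A)Fx\|\ge r\|E_t(A)x\|$ for all $t$. Working in each eigenspace of $A$, we find a matrix $C$ that commutes with $A$ and satisfies $\|C\|\le1$ and $CFx=rx$. Thus $\rho(CF)>1$. Denote the eigenvalues of $CF$ by $\mu_i$. The function
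\[
\sum_{n\ge0}\tr\big((CF)^n\big)z^n=\sum_i\frac1{1-\mu_iz}
\]
has a pole in the open unit disc, so $|\tr((CF)^n)|>N$ for some $n$. By the singular value decomposition in each eigenspace, $C$ is a convex combination of orthogonal matrices that commute with $A$. Expanding $(CF)^n$, we find such matrices $U_1,\dots,U_n$ for which $M=U_nF\cdots U_1F$ satisfies $|\tr M|>N$. In particular, $\rho(M)>1$.

Set $R_0=I$ and $R_j=R_{j-1}(U_jW)^\top$. Run the round $n$ times, multiplying its vectors by $R_{j-1}$ in the $j$th run. That run takes $R_{j-1}AR_{j-1}^\top$ to $R_jAR_j^\top$, and its transition matrix is $R_jU_jFR_{j-1}^\top$. The whole word takes $A$ to $R_nAR_n^\top$ with transition matrix $R_nM$. It is an expanding loop in $J$.

\emph{Case 2: for every grid, $\mathcal C$ misses the open positive orthant.}
Separating these two convex cones gives a nonzero function $p:\mathcal T\to[0,\infty)$ with $\sum_tp(t)(b_t-a_t)\le0$ on $\mathcal C$. Equivalently,
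\begin{equation}\label{eq:grid}
\Psi^\top p(A')\Psi\preceq p(A)\qquad\text{for every round.}
\end{equation}
Applying this to finely subdivided scalar rounds gives
\begin{equation}\label{eq:scalar}
p(t)\le p(s)\exp\Big(2\int_s^{\beta t}f\Big)\qquad(s,t\in\mathcal T,\ s\le\beta t).
\end{equation}
The choice $s=\beta t$ shows that $p$ is nondecreasing. So $p$ is positive at the largest grid point, and then everywhere by \eqref{eq:scalar}. The choice $t=\beta s$ gives
\begin{equation}\label{eq:lip}
0\le\log p(\beta s)-\log p(s)\le2\int_s^{\beta^2s}f .
\end{equation}
Take a sequence of grids with $\beta\to1$ whose convex hulls exhaust $J$. Interpolate $\log p$ linearly, and normalize it to vanish at a fixed point of $J$. By \eqref{eq:lip}, these functions are uniformly Lipschitz on compact subsets of $J$. Along a subsequence, the functions $p$ therefore converge locally uniformly to a positive, nondecreasing, locally Lipschitz limit.

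Let $A$ and $\psi$ be as in \eqref{eq:cert}. Round the eigenvalues of $A$ to the grid, and apply the measurement $\psi$. Then apply one measurement along each vector of an eigenbasis, raising each eigenvalue to the next power of $\beta$, and discount by $1/\beta$. Far enough along the sequence, this is a round. The extra measurements tend to zero, so \eqref{eq:grid} becomes \eqref{eq:cert} in the limit.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:conv}
A gain rule is stable if and only if it has a certificate $p$ on $(0,\infty)$. In that case
\begin{equation}\label{eq:V}
V_k=\tilde\theta_k^\top p(\Omega_{k-1})\tilde\theta_k
\end{equation}
is nonincreasing for every regressor, whether or not it is PE. A gain rule that is not stable diverges exponentially.
\end{theorem}
\begin{proof}
A certificate gives $V_{k+1}\le\tilde\theta_k^\top p(\lambda\Omega_{k-1})\tilde\theta_k\le V_k$. Under PE we have $V_k\ge p(\Omega_{PE})\|\tilde\theta_k\|^2$, so the rule is stable. If there is no certificate, Lemmas~\ref{lem:alt} and~\ref{lem:real} give exponential divergence.
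\end{proof}

\begin{remark}
The destabilizing regressors can be generated within the model class of \cite{Cui}. They take finitely many values, which have distinct first entries after an orthogonal change of coordinates. By interpolation, the other entries are polynomials in the first. The regressor is then that of a static polynomial plant with an eventually periodic input.
\end{remark}

\section{Classification of the Stable Learning Rates}\label{sec:class}
We now solve inequality \eqref{eq:cert}. It constrains first the certificate $p$ and then the product $q=pf$.

\subsection{The Form of $p$ and $q$}
\begin{lemma}\label{lem:opconv}
A certificate on $(0,\infty)$ is operator convex, and so has the form \eqref{eq:p}.
\end{lemma}
\begin{proof}
For $X,Y\succ0$ and $\tau\ge0$, put
\[
B_\tau=\frac12\begin{pmatrix}X+Y&X-Y\\X-Y&X+Y+2\tau I\end{pmatrix},\qquad x=\begin{pmatrix}y\\0\end{pmatrix}.
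\]
The matrix $B_0$ is orthogonally similar to $X\oplus Y$, and $x^\top p(B_0)x=\frac12y^\top(p(X)+p(Y))y$. We can pass from $B_0$ to $B_\tau$ by measurements orthogonal to $x$. These leave $x$ unchanged, so \eqref{eq:cert} gives $x^\top p(B_\tau)x\le x^\top p(B_0)x$.

As $\tau\to\infty$, we have $B_\tau^{-1}\to(\frac{X+Y}2)^{-1}\oplus0$. Let $p_L=\min\{p,L\}$. The bounded monotone function $s\mapsto p_L(1/s)$ extends continuously to $s=0$. Hence
\[
y^\top p_L\big(\tfrac{X+Y}2\big)y=\lim_{\tau\to\infty}x^\top p_L(B_\tau)x\le\tfrac12y^\top(p(X)+p(Y))y .
\]
Taking $L$ large gives midpoint convexity, and continuity gives convexity.
\end{proof}

Given the measure $\nu$ in \eqref{eq:p}, we write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of the real space $L^2(\nu)$. Set
\[
\ell_t(u)=\frac t{1+ut},\qquad v_t(u)=\sqrt u\,\ell_t(u).
\]
Then $\|v_t\|_\nu^2\le\int\ell_t\,d\nu<\infty$, and this bound tends to zero as $t\to0$.

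\begin{definition}\label{def:rep}
A \emph{representation} of $f$ consists of a nonzero function $p$ of the form \eqref{eq:p}, a number $c\ge0$, and a function $\xi\in L^2(\nu)$ with $\xi(0)=0$, such that $f=q/p$, where
\begin{equation}\label{eq:q}
q(t)=q_0+\int\frac{\eta(u)\,t}{1+ut}\,d\nu(u),\qquad
q_0=\frac{c+p_1+\|\xi\|_\nu^2}2,\qquad \eta(u)=1+\sqrt u\,\xi(u).
\end{equation}
\end{definition}
Since $\eta^2\le2+2u\xi^2$, we have $\int\eta^2(1+u)^{-1}d\nu<\infty$. This ensures that the integrals involving $\eta$ converge, here and below.

\begin{lemma}\label{lem:ker}
If $p$ is a certificate on $J$ and $q=pf$, then the kernel
\[
K(s,t)=q(s)+q(t)-p[s,t]
\]
is positive on the set of points where $p$ is differentiable.
\end{lemma}
\begin{proof}
Take distinct such points $t_i$. Let $A=\diag(t_i)$ and $\psi=\sqrt s\,\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $\Phi=I-sf(A)\mathbf 1\mathbf 1^\top+o(s)$. The eigenvalues of $A$ are simple, so the eigenvalues and eigenvectors of $A+s\mathbf 1\mathbf 1^\top$ are smooth in $s$. The derivative formula of Lemma~\ref{lem:low}(a) thus needs only the differentiability of $p$ at the points $t_i$. Consequently
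\[
p(A)-\Phi^\top p(A+\psi\psi^\top)\Phi=s\,[K(t_i,t_j)]+o(s),
\]
and the left side is positive semidefinite.
\end{proof}

\begin{lemma}\label{lem:q}
Let $p$ have the form \eqref{eq:p}. Then $K$ is positive on $(0,\infty)$ if and only if $q$ has the form \eqref{eq:q}.
\end{lemma}
\begin{proof}
A direct calculation gives $p[s,t]=p_1+\int(\ell_s+\ell_t-u\ell_s\ell_t)\,d\nu$. Hence
\[
K(s,t)=r(s)+r(t)+\langle v_s,v_t\rangle_\nu,\qquad r(t)=q(t)-\frac{p_1}2-\int\ell_t\,d\nu .
\]
If \eqref{eq:q} holds, then $K(s,t)=c+\langle\xi+v_s,\xi+v_t\rangle_\nu$, which is positive.

Conversely, suppose that $K$ is positive. For finitely many real $\alpha_i$ with $\sum\alpha_i=1$, we then have $2\sum\alpha_ir(t_i)+\|\sum\alpha_iv_{t_i}\|_\nu^2\ge0$. So the affine hull of the points $(v_t,r(t))$ in $L^2(\nu)\times\R$ misses the open convex set $\{(v,z):z<-\frac12\|v\|_\nu^2\}$. By the Hahn--Banach theorem, it lies in a closed hyperplane that misses this set. The set projects onto all of $L^2(\nu)$, so the hyperplane is a graph $z=r_0+\langle\xi,v\rangle_\nu$. Evaluating at $v=-\xi$ gives $2r_0\ge\|\xi\|_\nu^2$. Resetting $\xi(0)$ to zero preserves this inequality and the identity $r(t)=r_0+\langle\xi,v_t\rangle_\nu$. This is \eqref{eq:q} with $c=2r_0-\|\xi\|_\nu^2$.
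\end{proof}

\subsection{The Step-Size Condition}
The direct rule takes steps of finite size and needs one further condition. Given a representation, define
\[
h(t)=\frac{q(t)^2}{p(t)}-\int\frac{\eta(u)^2}{1+ut}\,d\nu(u).
\]

\begin{lemma}\label{lem:step}
The function $p$ of a representation is a certificate for the direct rule if and only if there are $c_1,c_2\ge0$ such that
\begin{equation}\label{eq:step}
c_1+c_2\le c\qquad\text{and}\qquad h(t)\le c_1+\frac{c_2}t\quad\text{for all }t>0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $B=A+\psi\psi^\top$. The pairs $(B,\psi)$ that occur are those with $B\succ0$, $\|\psi\|<1$ and $\psi^\top B^{-1}\psi<1$. We call them admissible. For a vector $x$, set
\[
e=\psi^\top x,\qquad z(u)=\psi^\top B(I+uB)^{-1}x,\qquad m(u)=\psi^\top(I+uB)^{-1}\psi,
\]
and $\zeta=\xi-\sqrt u\,m\eta$. Then $1-um\ge1-\psi^\top B^{-1}\psi>0$. Also $\zeta(0)=0$, and $\zeta\in L^2(\nu)$ because $m=O(1/(1+u))$.

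\emph{Step 1: a dissipation identity.} For $u>0$, write
\[
\pi_u(t):=\frac{t^2}{1+ut}=\frac tu-\frac1{u^2}+\frac1{u^2(1+ut)} .
\]
The Sherman--Morrison formula for $I+uA=I+uB-u\psi\psi^\top$ gives
\[
x^\top(\pi_u(A)-\pi_u(B))x=\frac1u\Big(\frac{(e-uz)^2}{1-um}-e^2\Big)=\frac{me^2-2ez+uz^2}{1-um}.
\]
The last expression is valid at $u=0$ by continuity. Comparing coefficients and using $\eta-\sqrt u\,\xi=1$, we obtain
\[
\frac{me^2-2ez+uz^2}{1-um}+2\eta ez=\frac{(\sqrt u\,z+e\zeta)^2}{1-um}+e^2(\eta^2m-\xi^2).
\]
The updated error is $x^+=x-ef(B)\psi$, and
\[
(x^+)^\top p(B)x^+=x^\top p(B)x-2q_0e^2-\int2\eta ez\,d\nu+e^2\psi^\top(q^2/p)(B)\psi .
\]
The term $p_1t$ of $p$ contributes $-p_1e^2$ to $x^\top(p(A)-p(B))x$. Combining these identities yields
\begin{equation}\label{eq:diss}
x^\top p(A)x-(x^+)^\top p(B)x^+=\int\frac{(\sqrt u\,z+e\zeta)^2}{1-um}\,d\nu+e^2\big(c-\psi^\top h(B)\psi\big).
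\end{equation}
Condition \eqref{eq:step} gives $\psi^\top h(B)\psi\le c$ for every admissible pair, so it is sufficient.

\emph{Step 2: a certificate forces $\psi^\top h(B)\psi\le c$.} Fix an admissible pair. Take finitely many $t_i>0$ and real $\alpha_i$ with $\sum\alpha_i=1$. Apply \eqref{eq:diss} to
\[
B\oplus\diag(t_i),\qquad\psi\oplus\varepsilon\mathbf 1,\qquad x=0\oplus(\alpha_i/\varepsilon)_i .
\]
The enlarged pair is admissible for small $\varepsilon$. It has $e=1$ and $\sqrt u\,z=\sum\alpha_iv_{t_i}$, and its function $\zeta$ differs from the original one by $O(\varepsilon^2)$ in $L^2(\nu)$. Letting $\varepsilon\to0$ gives
\[
\psi^\top h(B)\psi-c\le\frac{\|\sum\alpha_iv_{t_i}+\zeta\|_\nu^2}{1-\psi^\top B^{-1}\psi}.
\]
It suffices to show that $-\zeta$ lies in the closed affine hull of the functions $v_t$. This hull contains $0=\lim_{t\to0}v_t$, so it equals their closed linear span. Let $g\in L^2(\nu)$ be orthogonal to every $v_t$. Differentiating $\int\sqrt u\,g\,(1+ut)^{-1}d\nu=0$ at $t=1$ shows that the finite signed measure $\sqrt u\,g\,(1+u)^{-1}d\nu$ annihilates all powers of $u/(1+u)$. By the Weierstrass theorem, this measure is zero. So $g=0$ almost everywhere on $(0,\infty)$, and $\langle g,\zeta\rangle_\nu=0$, as required.

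\emph{Step 3: a scalar condition.} For $a,b>0$, let $H(a,b)$ be the supremum of $\sum w_ih(t_i)$ over finite families with $w_i\ge0$, $\sum w_i\le a$ and $\sum w_i/t_i\le b$. Step 2 and scaling give $0\le H(a,b)\le c\max\{a,b\}$. The function $H$ is concave, nondecreasing and positively homogeneous. A supergradient $(c_1,c_2)$ at $(1,1)$ is therefore nonnegative, with $c_1+c_2=H(1,1)\le c$ and $H(a,b)\le c_1a+c_2b$. Since $h(t)\le H(1,1/t)$, condition \eqref{eq:step} follows.
\end{proof}

\subsection{The Classification and Its Consequences}
\begin{theorem}\label{th:class}
Let $f:(0,\infty)\to(0,\infty)$ be continuous.
\begin{enumerate}
\item[(a)] If $f$ has no representation, then every gain rule with profile $f$ diverges exponentially.
\item[(b)] The hold rule is stable if and only if $f$ has a representation.
\item[(c)] The direct rule $\Gamma_k=f(\Omega_k)$ is stable if and only if $f$ has a representation satisfying \eqref{eq:step}. Otherwise it diverges exponentially.
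\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:conv}, a rule that does not diverge exponentially has a certificate $p$. By Lemma~\ref{lem:opconv}, $p$ has the form \eqref{eq:p}, and in particular it is smooth. By Lemmas~\ref{lem:ker} and~\ref{lem:q}, $p$ belongs to a representation of $f$. This proves (a) and the necessity in (b). Together with Lemma~\ref{lem:step} and Theorem~\ref{th:conv}, it proves (c).

For the sufficiency in (b), follow \eqref{eq:ode} and use an eigenbasis of $A_s$, with eigenvalues $t_i$. By Lemmas~\ref{lem:low}(a) and~\ref{lem:q},
\[
\frac d{ds}\,x^\top p(A_s)x=-\sum_{i,j}K(t_i,t_j)(\psi_ix_i)(\psi_jx_j)\le0 .
\]
So $p$ is a certificate for the hold rule.
\end{proof}

\begin{corollary}\label{cor:shape}
Let $f$ be the profile of a stable gain rule.
\begin{enumerate}
\item[(a)] The function $f$ is real-analytic.
\item[(b)] Either $f$ is constant, or $\frac12\le\liminf_{t\to\infty}tf(t)\le\limsup_{t\to\infty}tf(t)<\infty$.
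\item[(c)] In any representation, $p_0>0$ if and only if $f$ is bounded.
\item[(d)] If the rule is the direct rule and $f$ is unbounded, then $f(t)=1/t$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The integrals in \eqref{eq:p} and \eqref{eq:q} are holomorphic in $t$ off $(-\infty,0]$, and $p>0$ on $(0,\infty)$.

(b) If $p$ is constant, then $p_1=0$ and $\nu=0$, so $f$ is constant. Otherwise $g(t)=(p(t)-p_0)/t=p_1+\int\ell_t\,d\nu$ is positive and nondecreasing, and $p(t)\to\infty$. From $K(t,t)\ge0$ and convexity we get $2q\ge p'\ge g$. Hence
\begin{equation}\label{eq:half}
2tf(t)\ge1-p_0/p(t).
\end{equation}
By the Cauchy--Schwarz inequality, $q\le q_0+g+\|\xi\|_\nu\sqrt g$. So $tf\le q/g$ is bounded on $[1,\infty)$.

(c) If $p_0=0$, then $f$ is unbounded by \eqref{eq:half}. If $p_0>0$, then $f(0^+)=q_0/p_0$, and $f$ is bounded by (b).

(d) Take a representation satisfying \eqref{eq:step}. It has $p=tg$, so $q^2\le g\,(c_1t+c_2+\int\eta^2\ell_t\,d\nu)$. Letting $t\to0$ gives $q_0^2\le p_1c$, that is, $(c+p_1+\|\xi\|_\nu^2)^2\le4p_1c$. This forces $\xi=0$ and $c=p_1=q_0$. Thus $q=g$ and $f=1/t$.
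\end{proof}

\begin{remark}
By (a), a stable profile that agrees with $1/t$ on any interval is $1/t$ everywhere. No bounded profile can therefore leave RLS untouched in the well-excited directions, however smoothly the transition is made. Part (b) excludes the powers $\gamma(t+\delta)^{-a}$ for all $\gamma>0$, $\delta\ge0$ and $0<a\ne1$, including the whitening exponent $a=\frac12$. It also excludes a gain floor $\gamma_0+1/(t+\delta)$ with $\gamma_0>0$.
\end{remark}

One might suspect that these failures are caused by ill-conditioning of $\Omega_k$. The next theorem shows that a non-analytic profile fails without it.

\begin{theorem}\label{th:local}
If the profile of a gain rule is not real-analytic on an open interval $J$, then the rule diverges exponentially within $J$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:real} and~\ref{lem:alt}, it suffices to show that a certificate $p$ on $J$ forces $f$ to be analytic there. The function $p$ is differentiable almost everywhere. Fix a point $a$ of differentiability, and for $t>a$ put
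\[
g(t)=-\frac{p(t)-p(a)-p'(a)(t-a)}{(t-a)^2}.
\]
By Lemma~\ref{lem:ker}, the kernel $\tilde K(s,t)=K(s,t)-K(s,a)-K(a,t)+K(a,a)$ is positive at the points of differentiability. The terms in $q$ cancel, and for $s,t>a$ we find
\[
\tilde K(s,t)=-p[s,t]+p[s,a]+p[a,t]-p'(a)=(s-a)(t-a)\,g[s,t].
\]
Thus $g[s,t]$ is positive on a set of full measure. Since $g$ is locally Lipschitz, the divided-difference matrices of its mollifications are averages of those of $g$. The mollifications are therefore operator monotone, and so is their limit $g$. By Lemma~\ref{lem:low}(b), $p$ is analytic on $J\cap(a,\infty)$. As $a$ can be taken arbitrarily near the left end of $J$, $p$ is analytic on $J$.

Now $K$ is positive on all of $J$, so $K(s,t)=\langle w_s,w_t\rangle$ for some vectors $w_t$ in a Hilbert space. The Gram kernel of $w_t-w_a$ is $\tilde K$, which involves only $p$ and is analytic on $J\times J$. Taking limits of difference quotients shows that $w_t$ is smooth, with $\|w_t^{(n)}\|^2=\partial_1^n\partial_2^n\tilde K(t,t)$ for $n\ge1$. Cauchy's estimates bound this locally by $C^{2n}(n!)^2$, so $w_t$ is analytic. Hence $2q=\|w_t\|^2+p'$ is analytic, and so is $f=q/p$.
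\end{proof}

\begin{remark}
For the clipped profile $\min\{1/\delta,1/t\}$, the interval $J$ can be any neighborhood of $\delta$. The error then diverges while $\Omega_k$ stays arbitrarily close to $\delta I$. The dimension depends on $J$.
\end{remark}

\section{Stability and Convergence Analysis for Bounded Gains}\label{sec:bdd}
\subsection{The Clipped Recursion}
Algorithm 2 of \cite{Cui} has a second matrix state, so it is not a gain rule. Let $P_k$ be $\kappa$ times the gain matrix of that paper, and put $\delta=1/(\kappa\Gamma_{\max})$ and $\lambda=1-\lambda_\Omega$. The algorithm is then \eqref{eq:alg} with
\begin{equation}\label{eq:cui}
\Gamma_k=\lambda_\Gamma P_k,\qquad P_k=\Proj Z_{\Omega_k}(P_{k-1}),\qquad Z_\Omega(P)=P+\lambda_\Gamma(P-P\Omega P).
\end{equation}
Here $\Proj$ replaces each eigenvalue above $1/\delta$ by $1/\delta$. Let $P_*(t)=\min\{1/\delta,1/t\}$. We first show that $P_k$ follows $P_*(\Omega_k)$ when $\Omega_k$ moves slowly.

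\begin{lemma}\label{lem:track}
Let $0<\lambda_\Gamma\le1$, and let $\Omega$ range over a compact set of positive definite matrices. There are $r<1$ and $\varepsilon>0$ such that
\[
\|\Proj Z_\Omega(P_*(\Omega)+H)-P_*(\Omega)\|_F\le r\|H\|_F
\]
for every symmetric $H$ with $\|H\|_F\le\varepsilon$.
\end{lemma}
\begin{proof}
Take $\Omega=\diag(t_i)$ and abbreviate $P_*=P_*(\Omega)$. The numbers $\chi_i=\min\{1,t_i/\delta\}$ have a uniform lower bound $\chi_0>0$. The matrix $Z_\Omega(P_*)$ is diagonal, with entries $(1+\lambda_\Gamma(1-\chi_i))P_*(t_i)$, so its projection is $P_*$. The difference $Z_\Omega(P_*+H)-Z_\Omega(P_*)$ has entries
\[
\big(1+\lambda_\Gamma(1-\chi_i-\chi_j)\big)H_{ij}+O(\|H\|_F^2).
\]
Let $\mathcal I=\{i:\chi_i\le1-\chi_0/2\}$. Split the difference as $H'+H''$, where $H'$ is its $\mathcal I\times\mathcal I$ block. On that block, $Z_\Omega(P_*)$ exceeds $I/\delta$ by at least $\lambda_\Gamma\chi_0/(2\delta)$. So $\Proj(Z_\Omega(P_*)+H')=P_*$ for small $H$. Outside that block we have $1+\chi_0/2\le\chi_i+\chi_j\le2$, and therefore
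\[
\|H''\|_F\le(1-\lambda_\Gamma\chi_0/2)\|H\|_F+O(\|H\|_F^2).
\]
Finally, $\Proj$ is the Frobenius projection onto the convex set $\{P\preceq I/\delta\}$, so it is nonexpansive. The claim follows.
\end{proof}

\begin{theorem}\label{th:cui}
For every $\delta>0$ and $0<\lambda_\Gamma\le1$, the law \eqref{eq:cui} with $P_0=P_*(\Omega_0)$ diverges exponentially within every open interval $J\subseteq(0,\infty)$ containing $\delta$.
\end{theorem}
\begin{proof}
The function $f=\lambda_\Gamma P_*$ is not analytic on $J$. By the proof of Theorem~\ref{th:local}, its hold rule has no certificate on $J$, and so has an expanding loop in $J$. Construct the regressor as in Lemma~\ref{lem:real}, with every measurement subdivided into $n$ samples. Let $n\to\infty$, $n(1-\lambda)\to0$ and $\bar R\to R$.

As before, $\sup_l\|X_l-A\|\to0$. All the matrices $\Omega_k$ lie in a fixed compact set of positive definite matrices, and $\sup_k\|\Omega_k-\Omega_{k-1}\|\to0$. Lemma~\ref{lem:track} and induction on $k$ give $\sup_k\|\Gamma_k-f(\Omega_k)\|\to0$. So the transition matrix of each group of $n$ samples tends to that of the hold rule, uniformly in the rotated coordinates. It follows that the preliminary transition matrix is eventually invertible, and that $\sup_l\|M_l-R^\top\Psi\|\to0$. Fix $n$ large and $\bar R$ near $R$. The last paragraph of the proof of Lemma~\ref{lem:real} then applies for all $\lambda$ close enough to $1$.
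\end{proof}

\begin{remark}
Theorem 2 of \cite{Cui} assumes, among other conditions, that $\kappa\Gamma_{\max}<\lambda_\Omega/(1-\lambda_\Omega)$. This confines $P_*(\Omega_k)$ between $\lambda I/\delta$ and $I/\delta$. Theorem~\ref{th:cui} lies outside that range and shows that the restriction cannot simply be dropped. It does not concern schemes that alter the forgetting of the stored matrix and then use its exact inverse as the gain. Those are treated in \cite{Parkum,Lai}.
\end{remark}

\subsection{A Stable Replacement and Parameter Convergence}\label{sec:repl}
The classification supplies a substitute for clipping. Take $p_0=\delta^2$, $p_1=c=\delta$, $\xi=0$, and let $\nu$ be the unit mass at zero. Then $p(t)=t^2+\delta t+\delta^2$ and $q(t)=t+\delta$. We have $h(t)=\delta t/p(t)\le\delta/t$, so \eqref{eq:step} holds. Therefore
\begin{equation}\label{eq:new}
\Gamma_k=(\Omega_k+\delta I)(\Omega_k^2+\delta\Omega_k+\delta^2I)^{-1}
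\end{equation}
is stable for every $\delta>0$. With $s=\min\{t/\delta,\delta/t\}\le1$, its profile satisfies $P_*(t)/f(t)=1+s^2/(1+s)$. Hence
\[
\tfrac23P_*(\Omega_k)\preceq\Gamma_k\preceq P_*(\Omega_k).
\]
Taking $p_1=c=0$ instead gives $h\le0$. So $\Gamma_k=\Omega_k(\Omega_k^2+\delta^2I)^{-1}$ is also stable, although its gain tends to zero in unexcited directions.

We now allow $\theta_k^*$ to vary, and write $\Delta\theta_k^*=\theta_k^*-\theta_{k-1}^*$. Once a certificate is available, the standard perturbation argument applies to every stable rule.

\begin{theorem}\label{th:track}
Let a stable gain rule have profile $f$ and certificate $p$, and put $\bar p=p(\Omega_{\max})$.
\begin{enumerate}
\item[(a)] If $f$ is bounded, then for every regressor
\[
\|\tilde\theta_k\|\le\sqrt{\bar p/p_0}\,\Big(\|\tilde\theta_1\|+\sum_{j=2}^k\|\Delta\theta_j^*\|\Big).
\]
\item[(b)] If $f$ is not constant, the regressor is PE and $\|\Delta\theta_k^*\|\le\Delta^*$, then
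\[
\|\tilde\theta_k\|\le\sqrt{\frac{\bar p}{p(\Omega_{PE})}}\Big(\mu^{k-1}\|\tilde\theta_1\|+\frac{\Delta^*}{1-\mu}\Big),\qquad
\mu=\max_{\Omega_{PE}\le t\le\Omega_{\max}}\sqrt{\frac{p(\lambda t)}{p(t)}}<1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\tilde\theta_{k+1}=\Phi(\lambda\Omega_{k-1},\psi_k)\tilde\theta_k-\Delta\theta_{k+1}^*$. By \eqref{eq:cert} and the triangle inequality,
\[
\sqrt{V_{k+1}}\le\big(\tilde\theta_k^\top p(\lambda\Omega_{k-1})\tilde\theta_k\big)^{1/2}+\sqrt{\bar p}\,\|\Delta\theta_{k+1}^*\| .
\]
In (a), the first term on the right is at most $\sqrt{V_k}$, and $p\ge p_0>0$ by Corollary~\ref{cor:shape}(c). In (b), $p$ is not constant, so it is strictly increasing by \eqref{eq:p}. Then $\mu<1$, and the first term is at most $\mu\sqrt{V_k}$. Iterating gives both bounds.
\end{proof}

\begin{remark}
For \eqref{eq:new}, no relation between $\delta$, $\lambda$ and the excitation level is needed, and $\mu$ tends to the RLS rate $\lambda$ as $\delta\to0$. For RLS itself with a constant parameter, the familiar identity $\Omega_k\tilde\theta_{k+1}=\lambda^k\Omega_0\tilde\theta_1$ and the bound $\Omega_k\succeq\lambda^k\Omega_0$ give boundedness without excitation. By Corollary~\ref{cor:shape}(d) and part (a), a stable direct rule thus has bounded error on \emph{every} regressor when the parameter is constant. So Theorem~\ref{th:class}(c) also classifies the direct rules that are stable with no excitation assumption.
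\end{remark}

\section{An Example}\label{sec:ex}
The following loop illustrates Corollary~\ref{cor:shape}(d) in dimension two. Take $\Gamma_k=\gamma\Omega_k^{-1}$ with $0<\gamma\ne1$. This rule is invariant under scaling the matrices by $\varepsilon^2$ and the measurements by $\varepsilon$, so we may ignore the constraint $\|\psi\|<1$. Let $a>1$, $A=\diag(a,1)$ and $D=\diag(\sqrt a,a)$.
\begin{enumerate}
\item The measurement $(0,\sqrt{a^2-1})^\top$ takes $A$ to $D^2$. Its transition matrix is $\diag(1,\tau)$, where $\tau=1-\gamma+\gamma/a^2$.
\item The measurement $D(1,1)^\top$, followed by two copies of $D(1,-1)^\top/\sqrt2$, takes $D^2$ to $3D^2$. The transition matrix is $D^{-1}QD$. Here $Q$ has eigenvalue $1-2\gamma/3$ on $(1,1)^\top$ and $(1-\gamma/2)(1-\gamma/3)$ on $(1,-1)^\top$. Its off-diagonal entries equal $\gamma(1-\gamma)/12$.
\item The discount $1/(3a)$ gives $\diag(1,a)=RAR^\top$, where $R$ exchanges the coordinates.
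\end{enumerate}
The transition matrix $\Psi$ of this word satisfies
\[
\tr(R^\top\Psi)=\frac{\gamma(1-\gamma)}{12}\Big(\tau\sqrt a+\frac1{\sqrt a}\Big).
\]
This exceeds $2$ for large $a$, so the loop is expanding. The first measurement leaves a residual error in a direction that $\Omega$ records as well known. The next three transfer it, magnified, to the other direction.

\section{Conclusions}\label{sec:end}
We have classified the learning rates that are functions of the information matrix and are stable in all dimensions and for all forgetting factors. Stability is equivalent to the existence of a quadratic Lyapunov function with an operator convex weight. It holds exactly for the functions in Definition~\ref{def:rep}, subject to \eqref{eq:step} for the direct rule. Every nonconstant stable learning rate converges exponentially under persistent excitation and tracks drifting parameters with an error bound proportional to the drift. Every other learning rate in this class, apart from the stable constants, diverges exponentially on some noise-free, persistently exciting data.

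These are worst-case statements. The general proof gives no bound on the dimension in which an unstable rule first diverges, or on how close to one the forgetting factor must be. Determining these quantities for eigenvalue clipping remains open.

\end{document}
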